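# Clustering consistency of Influential Features PCA: a short proof by symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influential Features PCA (IF-PCA) clusters $n$ samples in dimension $p\gg n$ by screening the features with the Kolmogorov–Smirnov (KS) statistic and applying spectral clustering to those that survive. Jin and Wang (2016) bounded its clustering error through a boundary-crossing analysis of the KS statistic and a bias–variance decomposition of the post-selection data matrix.

We give a short proof of their theorem. By permutation symmetry, the space that encodes the class labels is exactly invariant under the expected post-selection Gram matrix, so screening and normalization create no bias. Crude estimates of the selection probabilities then suffice, and the only non-elementary tool is the matrix Bernstein inequality. The proof uses weaker assumptions and gives a stronger conclusion: the bound on the clustering error is squared.

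## 1. Introduction

Suppose that independent samples $X_1,\ldots,X_n\in R^p$ fall into $K\ge2$ classes, where $K$ is fixed and known. The labels $y_i\in\{1,\ldots,K\}$ are non-random and hidden, and

$$X_i\sim N(\bar\mu+\mu_{y_i},\Sigma),\qquad \Sigma=\mathrm{diag}(\sigma^2(1),\ldots,\sigma^2(p)).\tag{1.1}$$

Class $k$ has $n_k=\delta_kn$ members. The contrast means satisfy $\sum_k\delta_k\mu_k=0$, and $\mu_1,\ldots,\mu_{K-1}$ are linearly independent. Feature $j$ is *useful* if $\mu_k(j)\ne0$ for some $k$, and *useless* otherwise.

The main theorem of Jin and Wang (2016), henceforth JW, bounds the error with which IF-PCA recovers the labels when the useful features are rare and weak. It is their Theorem 2.2, and it rests on the singular vector bound in their Theorem 2.1. We prove both without using any result of that paper.

### 1.1. Influential Features PCA (IF-PCA)

Let $w_j\in R^n$ hold the values of feature $j$, centered by their sample mean and divided by their sample standard deviation $\hat\sigma(j)$, computed with divisor $n-1$. Thus

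$$\mathbf 1'w_j=0,\qquad \|w_j\|^2=n-1.\tag{1.2}$$

For a threshold $t>0$, the procedure in JW's theorem has three steps.

- **Screening.** Set $\xi_j=1\{\psi_j\ge t\}$, where
$$\psi_j=\sqrt n\,\sup_v\Big|\frac1n\sum_{i=1}^n1\{w_j(i)\le v\}-\Phi(v)\Big|.\tag{1.3}$$
- **PCA.** Let $\hat U\in R^{n,K-1}$ hold the leading left singular vectors of $[\xi_1w_1,\ldots,\xi_pw_p]$. These are the leading orthonormal eigenvectors of
$$\hat T=\sum_{j=1}^p\xi_jw_jw_j'.\tag{1.4}$$
- **Clustering.** Clip the entries of $\hat U$ at $\pm\log(p)/\sqrt n$ to get $\hat U_*$. Let $\hat y$ be the labels from a minimizer of the $k$-means objective for the rows of $\hat U_*$, with at most $K$ clusters.

### 1.2. Summary and contributions

JW compare the post-selection data matrix with the noiseless signal matrix. In that comparison every missed feature is an error, as is every fluctuation of a sample mean or variance. Each of these must be controlled with high probability.

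We compare $\hat T$ with its own mean $T=E\hat T$. Permuting samples within a class does not change the law of $\hat T$, and this makes the signal space exactly invariant under $T$. What remains is to show that $T$ has a spectral gap, which is a statement about expectations. By (1.2), $\hat T$ is a sum of independent bounded matrices, so its concentration is immediate.

| Task | JW | This paper |
|---|---|---|
| Useless features | Boundary crossing, a local limit theorem for a three-parameter family, Laplace's method | Chernoff and Bernstein bounds on a grid |
| Useful features | An exponential bound, from a uniform expansion of the KS process | Chebyshev's inequality for the fraction of samples below the mean |
| Post-selection matrix | Bounds on missed signal, selection size, normalization remainders, and noise over all feature subsets | Symmetry and one matrix Bernstein bound |

### 1.3. Content and notations

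Section 2 states the results and proves the main theorems. Section 3 discusses earlier work. The appendices prove the four supporting statements.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c,C$ do not depend on $p$ and may change from line to line. All claims are for sufficiently large $p$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) in the following form. If $Y_j$ are finitely many independent, symmetric, mean-zero $d\times d$ matrices with $\|Y_j\|\le b$ and $\|\sum_jEY_j^2\|\le V$, then for $x>0$,

$$P\Big(\Big\|\sum_jY_j\Big\|\ge x\Big)\le2d\exp\Big(-\frac{x^2}{2V+2bx/3}\Big).\tag{1.5}$$

The case $d=1$ is the classical Bernstein inequality.

## 2. Main results

Sections 2.1–2.3 give the setting and the theorems. Section 2.4 treats the screening step and Section 2.5 the PCA step. Section 2.6 combines them.

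### 2.1. The asymptotic model

Fix $\theta,\vartheta\in(0,1)$ and $q,r>0$, and let $S$ be the set of useful features. Following JW, let $p\to\infty$ with

$$n=p^\theta,\qquad |S|=p^{1-\vartheta},\qquad t=a_0\sqrt{2q\log p},\qquad a_0^2=\frac14-\frac1{2\pi}.$$

Let $M\in R^{K,p}$ have rows $m_k'$, where $m_k=\Sigma^{-1/2}\mu_k$, and let $L(i,k)=1\{y_i=k\}$. Write $d_j$ for the $j$-th column of $LM$. Standardization removes location and scale, so

$$w_j=\frac{x_j-\bar x_j\mathbf 1}{s_j},\qquad x_j=d_j+z_j,\qquad z_j\overset{iid}\sim N(0,I_n),$$

where $\bar x_j$ and $s_j$ are the sample mean and standard deviation of $x_j$.

Let $\Lambda$ be the diagonal matrix with entries $\sigma(j)/(E\hat\sigma^2(j))^{1/2}=(1+\|d_j\|^2/(n-1))^{-1/2}$. These lie in $(0,1]$. The matrix $LM\Lambda$ has rank $K-1$, and its columns belong to the $(K-1)$-dimensional space

$$\mathcal U=\{u\in R^n:\ u\text{ is constant on each class and }\mathbf 1'u=0\}.$$

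Its left singular vectors $U\in R^{n,K-1}$ therefore form an orthonormal basis of $\mathcal U$. Denote its smallest nonzero singular value by $\sqrt{n\lambda}$. Then

$$\sum_{j\in S}(u'd_j)^2\ \ge\ \|u'LM\Lambda\|^2\ \ge\ n\lambda\|u\|^2,\qquad u\in\mathcal U.\tag{2.1}$$

Since $L'L=n\,\mathrm{diag}(\delta_1,\ldots,\delta_K)$, the number $\lambda$ is also the smallest nonzero eigenvalue of the matrix $(\sqrt{\delta_k\delta_l}\,m_k'\Lambda^2m_l)_{k,l}$. JW denote it by $s_{\min}(A\Omega A)$.

### 2.2. Regularity conditions and related notations

Define

$$\kappa(j)=\Big(\sum_k\delta_km_k^2(j)\Big)^{1/2},\qquad \tau(j)=\frac{\sqrt n}{6\sqrt{2\pi}}\Big|\sum_k\delta_km_k^3(j)\Big|.$$

We assume throughout that

$$\min_k\delta_k\ge c,\qquad \max_{k,j}|m_k(j)|\to0,\tag{2.2}$$

$$\min_{j\in S}\tau(j)\ge a_0\sqrt{2r\log p},\qquad \max_{j\in S}\frac{\sqrt n}{\tau(j)}\sum_k\delta_km_k^4(j)\to0.\tag{2.3}$$

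JW assume all of this. They also require a polynomial rate in the last limit, bounds on $\sigma(j)$, and a lower bound on the nonzero $|m_k(j)|$, none of which we need.

With $\rho_1=|S|\,\|\kappa\|_\infty^2/\|\kappa\|^2$ and $\rho_2=\|\kappa\|^2/\lambda$, their error rate is

$$err_p=\rho_2\left[\frac{1+\sqrt{p^{1-\vartheta\wedge q}/n}}{\|\kappa\|}+p^{-\frac{(\sqrt r-\sqrt q)_+^2}{2K}}+\sqrt{p^{\vartheta-1}+\frac{p^{(\vartheta-q)_+}}n}\,\sqrt{\rho_1}\right].$$

Their final assumption is $err_p\le p^{-c}$. We replace it by a consequence (see Corollary 2.1): for some $c>0$,

$$q<r,\qquad \lambda\ge p^{c}\big(1+p^{1-\vartheta\wedge q}/n\big).\tag{2.4}$$

### 2.3. Main theorem: clustering consistency

The clustering error is

$$\mathrm{Hamm}(\hat y,y)=E\min_\pi\#\{i:\hat y_i\ne\pi(y_i)\},$$

where $\pi$ ranges over the permutations of $\{1,\ldots,K\}$.

**Remark.** JW write the minimum outside the expectation. That expression needs a convention, because $k$-means returns unnamed clusters, and uniformly random names would make it $n(1-1/K)$ for every method. With the usual convention of naming clusters by their best match to the classes, the two expressions agree.

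**Theorem 2.1.** *Suppose (2.2)–(2.4) hold. With probability at least $1-2p^{-3}$, there is an orthogonal matrix $H$ such that*

$$\|\hat U-UH\|_F\le C\sqrt{\log(p)/\lambda}.$$

**Theorem 2.2.** *Suppose (2.2)–(2.4) hold. Then*

$$n^{-1}\mathrm{Hamm}(\hat y,y)\le C\log(p)/\lambda.$$

JW bound both left-hand sides by $L_p\,err_p$, where $L_p$ is a multi-$\log(p)$ factor, the first with probability $1-o(p^{-2})$. The next corollary contains both of their bounds.

**Corollary 2.1.** *Suppose (2.2)–(2.3) hold and $err_p\le p^{-c}$. Then (2.4) holds and $\lambda^{-1/2}\le err_p$. Hence*

$$\min_H\|\hat U-UH\|_F\le C\sqrt{\log p}\;err_p$$

*with probability at least $1-2p^{-3}$, the minimum being over orthogonal $H$, and*

$$n^{-1}\mathrm{Hamm}(\hat y,y)\le C\log(p)\,err_p^2\le C\log(p)\,err_p.$$

### 2.4. Selection probabilities of the KS statistic

For a useless feature we need only the exponent of the selection probability. For a useful feature we need no rate. The following theorems are proved in Appendices A and B.

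**Theorem 2.3.** *For $j\notin S$, the law of $\psi_j$ does not depend on $j$, and $P(\psi_j\ge t)\le p^{-q+o(1)}$.*

**Theorem 2.4.** *If (2.3) holds and $q<r$, then $\min_{j\in S}P(\psi_j\ge t)\to1$.*

### 2.5. Post-selection eigen-analysis

Put

$$T=E\hat T,\qquad \gamma=n\lambda/16,\qquad B=T+\gamma I_n,\qquad \eta=16\sqrt{\log(p)/\lambda}.$$

Under (2.4), $\eta\to0$. The first lemma says that $\mathcal U$ is exactly the leading eigenspace of $T$. The second says that $\hat T$ is close to $T$. Both are proved in Appendix C.

**Lemma 2.1.** *Suppose (2.2)–(2.4) hold. Then $T\mathcal U\subset\mathcal U$, and*

$$u'Tu\ge\gamma\|u\|^2\ \text{ for }u\in\mathcal U,\qquad h'Th\le\tfrac14\gamma\|h\|^2\ \text{ for }h\in\mathcal U^\perp.$$

**Lemma 2.2.** *Suppose (2.4) holds. With probability at least $1-2p^{-3}$,*

$$|u'(\hat T-T)v|\le\eta\sqrt{u'Bu}\sqrt{v'Bv}\qquad\text{for all }u,v\in R^n.\tag{2.5}$$

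### 2.6. Proofs of the main results

**Proof of Theorem 2.1.** Work on the event (2.5), with $\eta\le1/4$. Every unit vector $u\in\mathcal U$ satisfies

$$u'\hat Tu\ge(1-\eta)u'Tu-\eta\gamma\ge\gamma/2.$$

By the min–max principle, the $K-1$ largest eigenvalues of $\hat T$ are at least $\gamma/2$.

Let $v$ be a column of $\hat U$, with eigenvalue $\ell\ge\gamma/2$, and let $h$ be its projection on $\mathcal U^\perp$. By (2.5), $v'Bv\le\ell+\gamma+\eta\,v'Bv$, so $v'Bv\le4\ell$. Lemma 2.1 gives $h'Bh\le4\ell\|h\|^2$ and $h'Tv=h'Th\le\ell\|h\|^2/2$. Using (2.5) again,

$$\ell\|h\|^2=h'\hat Tv\le\tfrac12\ell\|h\|^2+4\eta\ell\|h\|.$$

Hence $\|h\|\le8\eta$.

Take a singular value decomposition $U'\hat U=O_1\,\mathrm{diag}(c_1,\ldots,c_{K-1})\,O_2'$ and set $H=O_1O_2'$. Since $0\le c_k\le1$,

$$\|\hat U-UH\|_F^2=2\sum_k(1-c_k)\le2\sum_k(1-c_k^2)=2\|(I-UU')\hat U\|_F^2\le128K\eta^2.\qquad\square$$

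**Proof of Theorem 2.2.** Work on the event of Theorem 2.1, and put $\Delta=\|\hat U-UH\|_F=o(1)$. Let $u_i$ be the $i$-th row of $UH$. Since $UU'$ is the projection on $\mathcal U$,

$$\langle u_i,u_{i'}\rangle=1\{y_i=y_{i'}\}/n_{y_i}-1/n.$$

So $\|u_i\|\le C/\sqrt n$, and rows in the same class coincide. Rows in classes $k\ne l$ are at distance $(1/n_k+1/n_l)^{1/2}\ge2/\sqrt n$.

The entries of $UH$ lie within the clipping range, so $\|\hat U_*-UH\|_F\le\Delta$. Let $\hat u_i$ be the $k$-means center assigned to sample $i$. The matrix $UH$ has $K$ distinct rows, so the optimal $k$-means cost is at most $\Delta^2$. The triangle inequality gives $\sum_i\|\hat u_i-u_i\|^2\le4\Delta^2$.

Call $i$ *good* if $\|\hat u_i-u_i\|<1/\sqrt n$. At most $4n\Delta^2=o(n)$ samples are not good, so each class contains a good sample. Good samples from different classes cannot share a center. As there are at most $K$ clusters, the good samples of each class occupy exactly one cluster, and these $K$ clusters are distinct. Some permutation therefore labels all good samples correctly.

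Taking expectations,

$$n^{-1}\mathrm{Hamm}(\hat y,y)\le C\log(p)/\lambda+2p^{-3}.$$

The last term is absorbed by the first, because (2.1) and (2.2) give $\lambda\le n^{-1}\sum_j\|d_j\|^2=\|\kappa\|^2\le p$. $\square$

**Proof of Corollary 2.1.** As just noted, $\lambda\le\|\kappa\|^2$, so $\rho_2\ge1$. If $q\ge r$, the middle term of $err_p$ makes $err_p\ge1$. Hence $q<r$. Also $\rho_2/\|\kappa\|=\sqrt{\rho_2/\lambda}\ge\lambda^{-1/2}$, so the first term gives

$$\frac{1+p^{1-\vartheta\wedge q}/n}{\lambda}\le err_p^2\le p^{-2c}.$$

This proves (2.4) and $\lambda^{-1/2}\le err_p$. Now apply Theorems 2.1 and 2.2. $\square$

## 3. Connections and extensions

The closest work is JW, whose proof is the only earlier one of this theorem that we know. Several ingredients above also appear there:

- the independence of the null KS score from the sample mean and variance;
- the variance function $g$ of Appendix A and its maximum at zero;
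- the third-moment expansion behind $\tau(j)$;
- the choice of $H$.

Their tail bounds for the KS statistic, which build on Siegmund (1982) and Loader (1992), are finer than our Theorems 2.3 and 2.4. We do not recover those bounds, and the clustering theorem does not need them.

The function $f_v$ in Appendix A is the classical linearization of the empirical process with estimated parameters (Kac, Kiefer and Wolfowitz, 1955; Durbin, 1973). Arcones (2006) studies large deviations of the same statistic at thresholds of order $\sqrt n$.

Jin, Ke and Wang (2017) also work with a post-selection Gram matrix. They treat two classes with known noise variance and $\chi^2$ screening, using covering arguments; see also Chen, Jin and Ke (2023). Ma, Wang and Fan (2026) analyze an iterative variant of IF-PCA under different hypotheses.

Reading a signal space exactly from an expected second-moment matrix is a familiar idea. It is used for spherical mixtures by Vempala and Wang (2004), and with data-dependent truncation for phase retrieval by Chen and Candès (2017). Measuring fluctuations relative to $T+\gamma I$ is borrowed from ridge regression (Hsu, Kakade and Zhang, 2014). The eigenvector step is a relative form of the argument of Davis and Kahan (1970), and the $k$-means step is standard (Jin, 2015; Lei and Rinaldo, 2015). Our contribution is the use of within-class symmetry to remove the bias analysis, and with it the need for precise KS tails.

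The proof applies to other screening rules. Suppose (2.2) holds and $\lambda/\log p\to\infty$. It then suffices that each $\xi_j$ be a permutation-invariant function of $w_j$, that $\sum_jE\xi_j=o(n\lambda)$, and that $\min_{j\in S}E\xi_j\to1$. A threshold chosen by Higher Criticism couples the columns, and is covered neither here nor by JW's theorem.

## Appendix A. Proof of Theorem 2.3

Drop the index $j$. The score $\psi$ is computed from iid standard normal variables $z_1,\ldots,z_n$. Let $F$, $\bar z$ and $s$ be their empirical distribution function, mean and standard deviation. Then

$$\psi=\sqrt n\sup_v\big|F(v)-\Phi\big((v-\bar z)/s\big)\big|.$$

Define $G(v)=\sqrt n\,(F(v)-\Phi(v))$ and $\tilde G(v)=n^{-1/2}\sum_if_v(z_i)$, where

$$f_v(x)=1\{x\le v\}-\Phi(v)+\phi(v)x+\tfrac12v\phi(v)(x^2-1).$$

*Step 1: the variance.* For $Z\sim N(0,1)$ we have $E[Z1\{Z\le v\}]=-\phi(v)$ and $E[(Z^2-1)1\{Z\le v\}]=-v\phi(v)$. So $f_v(Z)$ has mean zero and variance

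$$g(v)=\Phi(v)\Phi(-v)-\phi^2(v)(1+v^2/2).$$

The function $g$ is even. For $v\ge0$, the series $\Phi(v)-\frac12=\phi(v)(v+v^3/3+v^5/15+\cdots)$ has nonnegative terms, so

$$g'(v)=\phi(v)\big[(v+v^3)\phi(v)-2\Phi(v)+1\big]\le-v\phi^2(v)\Big(1-\frac{v^2}3+\frac{2v^4}{15}\Big)\le0.$$

Thus $g(v)\le g(0)=a_0^2$ for all $v$.

*Step 2: removing the estimated parameters.* Let

$$\mathcal E=\{|\bar z|\le n^{-1/2},\ |s^2-1|\le n^{-1/2}\}.$$

The central limit theorem gives $P(\mathcal E)\ge c$. The vector $z-\bar z\mathbf 1$ is a standard Gaussian in $\mathbf 1^\perp$, independent of $\bar z$. Its direction, which determines $\psi$, is independent of its length. Hence $\psi$ is independent of $\mathcal E$, and

$$P(\psi\ge t)\le C\,P(\psi\ge t,\ \mathcal E).\tag{A.1}$$

On $\mathcal E$, both $\sum_iz_i$ and $\sum_i(z_i^2-1)=(n-1)(s^2-1)+n\bar z^2-1$ are $O(\sqrt n)$. Since $\phi(x)$ and $x\phi(x)$ are bounded, $\sup_v|G(v)-\tilde G(v)|\le C$ on $\mathcal E$.

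For the same reason, the derivatives of $\Phi((v-a)/b)$ in $a$ and $b$ are uniformly bounded for $b\ge1/2$. So on $\mathcal E$ we also have $\psi\le\sup_v|G(v)|+C$.

*Step 3: a grid.* Fix $\varepsilon\in(0,1/2)$ and an integer $J\ge2$ with $J\varepsilon^2a_0^2q/2\ge q+1$. Write $\Gamma_N=\{\Phi^{-1}(k/N):1\le k<N\}$. Since $F$ and $\Phi$ are monotone and $G(\pm\infty)=0$,

$$\sup_v|G(v)|\le\max_{v\in\Gamma_n}|G(v)|+n^{-1/2}.$$

For each $v\in\Gamma_n$, pick $v^*\in\Gamma_J$ with $|\Phi(v)-\Phi(v^*)|\le1/J$. By Step 2, on $\mathcal E$,

$$\psi\le\max_{v\in\Gamma_J}|\tilde G(v)|+\max_{v\in\Gamma_n}|G(v)-G(v^*)|+C.\tag{A.2}$$

The first maximum is over a fixed finite set. For each $v$ in it, $f_v(Z)$ has a finite moment generating function near zero. By Step 1, $\log Ee^{hf_v(Z)}\le a_0^2h^2/2+O(|h|^3)$ as $h\to0$. Chernoff's bound with $x=(1-2\varepsilon)t$ and $h=\pm x/(a_0^2\sqrt n)$ gives

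$$P(|\tilde G(v)|\ge x)\le2\exp\Big(-\frac{x^2}{2a_0^2}+O\Big(\frac{x^3}{\sqrt n}\Big)\Big)\le3p^{-(1-2\varepsilon)^2q}.$$

In the second maximum, $G(v)-G(v^*)$ is a sum of independent centered terms bounded by $n^{-1/2}$, with total variance at most $1/J$. Since $t/\sqrt n\to0$, Bernstein's inequality gives

$$P(|G(v)-G(v^*)|\ge\varepsilon t)\le2e^{-J\varepsilon^2t^2/4}\le2p^{-q-1}.$$

The constant in (A.2) is eventually less than $\varepsilon t$. By (A.1) and a union bound,

$$P(\psi\ge t)\le C\big(Jp^{-(1-2\varepsilon)^2q}+np^{-q-1}\big).$$

Since $n\le p$ and $\varepsilon$ is arbitrarily small, the claim follows. $\square$

## Appendix B. Proof of Theorem 2.4

Fix $j\in S$ and drop the index. All estimates below are uniform in $j$. Let $F$ be the empirical distribution function of the entries of $x=d+z$. Its mean $\bar F(v)=\sum_k\delta_k\Phi(v-m_k)$ is $1$-Lipschitz. Since $\bar x=\bar z$, taking $v=0$ in (1.3) gives

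$$\psi\ge\sqrt n\,|F(\bar z)-1/2|.$$

Put $h=(\log p)^{1/4}/\sqrt n$. Each of $\bar z$, $F(h)$ and $F(-h)$ has variance at most $1/n$. By Chebyshev's inequality, all three lie within $h$ of their means with probability at least $1-3/\sqrt{\log p}$. On this event $F(-h)\le F(\bar z)\le F(h)$, and so $|F(\bar z)-\bar F(0)|\le2h$.

Taylor's theorem gives $\Phi(-m)=\frac12-\phi(0)m+\phi(0)m^3/6+O(m^4)$. Using $\sum_k\delta_km_k=0$ and (2.3),

$$\sqrt n\,|\bar F(0)-1/2|\ge\tau-C\sqrt n\sum_k\delta_km_k^4=(1-o(1))\tau.$$

Since $r>q$, on the same event

$$\psi\ge(1-o(1))\,a_0\sqrt{2r\log p}-2(\log p)^{1/4}>t.\qquad\square$$

## Appendix C. Proof of Lemmas 2.1–2.2

### C.1. Proof of Lemma 2.1

*Invariance.* Let $\Pi$ be a permutation matrix that preserves each class. The vector $\Pi w_j$ has the same law as $w_j$ and the same KS score. Hence $\Pi T\Pi'=T$.

The vectors fixed by all such $\Pi$ are those that are constant on classes, so $T$ maps this space into itself. Also $\mathbf 1'T=0$ by (1.2). Therefore $T\mathcal U\subset\mathcal U$.

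*Upper bound on $\mathcal U^\perp$.* Let $e_1,\ldots,e_n$ be the standard basis. The space $\mathcal U^\perp$ is spanned by $\mathbf 1$ and the differences $e_i-e_{i'}$ with $i\ne i'$ in the same class.

Such a difference spans the $(-1)$-eigenspace of the transposition of $i$ and $i'$. This transposition commutes with $T$, so the difference is an eigenvector of $T$. By symmetry, all differences in class $k$ have the same eigenvalue $\beta_k$, whose multiplicity is thus at least $n_k-1$. Since $T$ is positive semidefinite,

$$\beta_k\le\frac{\mathrm{tr}\,T}{n_k-1}=\frac{n-1}{n_k-1}\sum_jE\xi_j\le C\big(p^{1-\vartheta}+p^{1-q+o(1)}\big)=o(n\lambda).$$

Here we used (1.2), (2.2), Theorem 2.3 and (2.4), in that order. Together with $T\mathbf 1=0$, this gives the upper bound.

*Lower bound on $\mathcal U$.* Let $u\in\mathcal U$ and $j\in S$. Since $u'\mathbf 1=0$, we have $u'w_j=(u'd_j+u'z_j)/s_j$. Consider the three events

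$$\xi_j=1,\qquad s_j\le2,\qquad (u'd_j)(u'z_j)\ge0.$$

The first has probability $1-o(1)$, uniformly in $j$, by Theorem 2.4. So does the second, because $s_j\le(\|d_j\|+\|z_j\|)/\sqrt{n-1}$ and $\max_j\|d_j\|=o(\sqrt n)$ by (2.2). The third has probability at least $1/2$, because $u'z_j$ is symmetric.

By a union bound, all three hold with probability at least $1/4$. When they do, $\xi_j(u'w_j)^2\ge(u'd_j)^2/4$. By (2.1),

$$u'Tu\ge\sum_{j\in S}E\big[\xi_j(u'w_j)^2\big]\ge\frac1{16}\sum_{j\in S}(u'd_j)^2\ge\gamma\|u\|^2.\qquad\square$$

### C.2. Proof of Lemma 2.2

Put $Q_j=\xi_jB^{-1/2}w_jw_j'B^{-1/2}$ and $b=n/\gamma=16/\lambda$. The $Q_j$ are independent. In the positive semidefinite order, (1.2) and $B\succeq\gamma I$ give $0\preceq Q_j\preceq bI$. Hence $\|Q_j-EQ_j\|\le b$, and

$$\sum_jE(Q_j-EQ_j)^2\preceq\sum_jE[Q_j^2]\preceq b\sum_jEQ_j=bB^{-1/2}TB^{-1/2}\preceq bI.$$

Apply (1.5) with $V=b$ and $x=\eta\le1$:

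$$P\big(\|B^{-1/2}(\hat T-T)B^{-1/2}\|\ge\eta\big)\le2n\,e^{-\eta^2/(4b)}=2np^{-4}\le2p^{-3}.$$

Outside this event, (2.5) holds. $\square$
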